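# A SHORT PROOF OF THE LIMITING COVERAGE OF CREDIBLE INTERVALS IN MONOTONE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a monotone regression function $f$, Chakraborty and Ghosal (*Ann. Statist.* **49** (2021) 1011–1028) found the limiting coverage of projection-posterior credible intervals for $f(x_0)$. Their theorem concerns an interior point where the true function has a positive derivative, a positive continuous design density, and a normal prior on $J$ step heights with $n^{1/3}\ll J\ll n^{2/3}$. We give a short, self-contained proof. The posterior event of interest compares the minima of the two halves of a random walk. After the walk is embedded in two Brownian motions, these minima converge path by path, so that no functional limit theorem, rate theorem or argmax theorem is needed. The errors are independent and identically distributed, and a finite variance replaces the original sub-Gaussian condition. In the same setting, we also prove that the limiting coverage is at least the credibility, which had been observed numerically.

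*MSC2020 subject classifications.* Primary 62G08, 62G15; secondary 62F15, 62G20.

*Key words and phrases.* Monotone regression, projection-posterior, coverage, Bayes–Chernoff distribution, Skorokhod embedding.

## 1. Introduction.

Consider the regression model $Y=f(X)+\varepsilon$ with $f$ nondecreasing on $[0,1]$, and suppose that an interval estimate of $f(x_0)$ is wanted at an interior point $x_0$. When $f'(x_0)>0$, the isotonic least squares estimator has a cube-root limit distribution (Brunk [3]), but its scale involves $f'(x_0)$, which is hard to estimate. A Bayesian alternative is to sample from an unrestricted conjugate posterior and to project each draw on the monotone functions, as in Lin and Dunson [11].

Chakraborty and Ghosal [5] studied this projection-posterior for a prior on step functions. They showed that the posterior probability of $\{f(x_0)\le f_0(x_0)\}$, where $f_0$ is the true function, converges in distribution to
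$$Z_B=\mathrm P\big(\arg\min\{W_1(t)+W_2(t)+t^2:t\in\mathbb R\}\le0\,\big|\,W_1\big),$$
with $W_1,W_2$ independent two-sided Brownian motions. The limiting coverage of a credible interval is therefore free of unknown parameters. Their proof establishes conditional weak convergence of a local process, localizes its minimizer by the rate theorem of van der Vaart and Wellner [15], and applies the argmax theorem conditionally on the data. Several of these steps rest on supplementary material.

Two later arguments are closely related. Groeneboom and Jongbloed [8] treated a percentile bootstrap version of the procedure, in which the prior shrinkage is absent. They use Rebolledo's martingale central limit theorem and the switch relation, and refer to an analogous argument in their book for tightness of the minimizer. Wang and Ghosal [16] extended the theorem to several predictors through max–min formulas and small and large deviation estimates. In the present setting, their theorem assumes four moments of the errors.

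Our goal is a complete proof of the theorem of [5] that avoids both weak convergence of processes and a separate localization argument. The max–min formula turns the posterior event into an inequality between two minima of a random walk. We realize the regression errors as increments of one Brownian motion and the posterior noise as increments of another. Monotonicity of $f_0$ makes the drift of the walk grow at least linearly, whereas Brownian paths are $o(|t|)$, so distant terms cannot affect either minimum. The indicator of the event then converges in probability. Convergence of posterior probabilities follows on taking a conditional expectation.

The ingredients are classical. Skorokhod embedding is a standard route to invariance principles, including those on an unbounded time interval (Müller [13]). Han and Kato [9] combined the max–min formula with a strong approximation to obtain Berry–Esseen bounds for isotonic regression; they need exponential moments and quantitative localization. What we add is a coupling of the data and the posterior draw under which the conditioning, the localization and the passage to the limit are all handled on a fixed pair of paths.

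To pass to coverage, one must know that $Z_B$ has no atoms. This is stated in [5], where the accompanying argument concerns its support. We prove it by conditioning on all but one Gaussian coordinate, a standard device (Davydov, Lifshits and Smorodina [7]); see Cattaneo et al. [4] for related results on the argmax itself.

Finally, the Monte Carlo tables in [5] show coverage above credibility, in contrast with the undercoverage found by Cox [6] in a smoothing problem. We prove the corresponding nonstrict inequality by Gaussian isoperimetry. We are not aware of an earlier proof of it, and the main theorem does not depend on it.

Section 2 describes the model and the prior. Section 3 states the results, and Section 4 contains the proofs. Two elementary lemmas are proved in the Appendix.

## 2. Notation, assumptions and the posterior.

We write $a_n\ll b_n$ for $a_n/b_n\to0$, $\rightsquigarrow$ for convergence in distribution and $\to_P$ for convergence in probability. The Euclidean norm is $\|\cdot\|$, and $\Phi$ is the standard normal distribution function. Two-sided Brownian motions are standard and vanish at zero. The data are $D_n=\{(X_i,Y_i):i\le n\}$, with true distribution $\mathrm P_0$.

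**Assumption D.** The responses are $Y_i=f_0(X_i)+\varepsilon_i$, where $f_0:[0,1]\to\mathbb R$ is nondecreasing and has a derivative $f_0'(x_0)>0$ at $x_0\in(0,1)$. The $X_i$ are independent and identically distributed (i.i.d.) with law $G$, whose density $g$ is continuous and positive on $[0,1]$. The $\varepsilon_i$ are i.i.d., independent of the predictors, with mean zero and variance $\sigma_0^2\in(0,\infty)$.

For $1\le j\le J$, let $I_j=((j-1)/J,j/J]$, let $N_j$ be the number of $X_i$ in $I_j$, and let $\bar Y_j$ be the mean of the corresponding responses. The working model has $\mathrm N(0,\sigma^2)$ errors and $f=\sum_j\theta_j\mathbb 1_{I_j}$.

**Assumption P.** The number of steps $J=J_n$ is deterministic, with $n^{1/3}\ll J\ll n^{2/3}$. Given $\sigma$, the $\theta_j$ have independent $\mathrm N(\zeta_j,\sigma^2\lambda_j^2)$ priors, with $|\zeta_j|$ and $\lambda_j^{-2}$ bounded uniformly in $j$ and $n$. Either $\sigma^2$ is replaced by its maximum marginal likelihood estimate $\hat\sigma_n^2$, or it has an inverse-gamma prior with fixed parameters $\beta_1,\beta_2>0$.

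These assumptions cover the setting of [5]. Almost surely, all $N_j$ are positive for large $n$ (Lemma A.1), so conventions for empty cells do not matter. Put $w_j=N_j/(N_j+\lambda_j^{-2})$. By conjugacy, a draw from the posterior $\Pi(\cdot|D_n)$ is
$$\theta_j=w_j\bar Y_j+(1-w_j)\zeta_j+\sigma\sqrt{w_j/N_j}\,\eta_j,\tag{2.1}$$
where $\sigma^2=\hat\sigma_n^2$ in the plug-in case and $\sigma^2=(2\beta_2+n\hat\sigma_n^2)/\chi^2$ in the fully Bayes case. Here the $\eta_j$ are standard normal and $\chi^2$ is chi-squared with $n+2\beta_1$ degrees of freedom, all independent of each other and of the data.

With $\boldsymbol B=(\mathbb 1_{I_j}(X_i))_{i,j}$ and $\boldsymbol\Lambda=\operatorname{diag}(\lambda_j^2)$, the usual ridge regression identity gives
$$n\hat\sigma_n^2=(\boldsymbol Y-\boldsymbol{B\zeta})^{\mathrm T}(\boldsymbol{B\Lambda B}^{\mathrm T}+\boldsymbol I_n)^{-1}(\boldsymbol Y-\boldsymbol{B\zeta})=\min_{\boldsymbol\vartheta\in\mathbb R^J}\Big\{\|\boldsymbol Y-\boldsymbol{B\vartheta}\|^2+\sum_j\frac{(\vartheta_j-\zeta_j)^2}{\lambda_j^2}\Big\}.\tag{2.2}$$

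The projection of a draw is $f^*=\sum_j\theta_j^*\mathbb 1_{I_j}$, where $\theta_1^*\le\dots\le\theta_J^*$ minimize $\sum_jN_j(\theta_j-\theta_j^*)^2$. With $j_0=\lceil x_0J\rceil$, the max–min formula for isotonic regression (Robertson, Wright and Dykstra [14], Section 1.4) states that
$$f^*(x_0)=\max_{0\le k<j_0}\ \min_{j_0\le l\le J}\ \frac{\sum_{k<j\le l}N_j\theta_j}{\sum_{k<j\le l}N_j}.\tag{2.3}$$

## 3. Coverage of pointwise credible intervals.

Let $W_1,W_2$ be independent two-sided Brownian motions, and define
$$\Gamma(t)=W_1(t)+W_2(t)+t^2,\qquad U=\arg\min_{t\in\mathbb R}\Gamma(t),\qquad Z_B=\mathrm P(U\le0|W_1).$$
Put $a=\sigma_0/\sqrt{g(x_0)}$, $b=f_0'(x_0)/2$ and $C_0=2b(a/b)^{2/3}$. The first result is Theorem 3.3 of [5], without the sub-Gaussian condition.

**Theorem 3.1.** *Under Assumptions D and P, for every $z\in\mathbb R$,*
$$\Pi\big(n^{1/3}(f^*(x_0)-f_0(x_0))\le z\,\big|\,D_n\big)\rightsquigarrow\mathrm P(C_0U\le z|W_1).$$

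The law of $Z_B$ is called the Bayes–Chernoff distribution in [5]. Write $A(u)=\mathrm P(Z_B\le u)$. The next lemma contains what we need to know about the limit.

**Lemma 3.2.**

(a) *For each $s\in\mathbb R$, almost surely $\inf_{t\le s}\Gamma(t)\ne\inf_{t\ge s}\Gamma(t)$. In particular, $U$ is almost surely unique and $\mathrm P(U=s)=0$.*

(b) *The function $A$ is a continuous, strictly increasing map of $[0,1]$ onto itself, and $A(1-u)=1-A(u)$.*

Let $F_n(y)=\Pi(f^*(x_0)\le y|D_n)$ and $Q_{n,\gamma}=\inf\{y:F_n(y)\ge1-\gamma\}$. The equal-tailed interval of credibility $1-\gamma$ is $I_{n,\gamma}=[Q_{n,1-\gamma/2},Q_{n,\gamma/2}]$.

With probability tending to one, no cell is empty and $\hat\sigma_n>0$ (Lemmas A.1 and A.2). On this event $F_n$ is continuous, because by (2.3) $f^*(x_0)$ equals one of finitely many averages, each of which is nondegenerate normal given $\sigma$. Hence, on this event, $Z_n=F_n(f_0(x_0))$ satisfies
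$$\{\gamma/2\le Z_n<1-\gamma/2\}\subset\{f_0(x_0)\in I_{n,\gamma}\}\subset\{\gamma/2\le Z_n\le1-\gamma/2\}.$$
Theorem 3.1 with $z=0$ gives $Z_n\rightsquigarrow Z_B$, and $Z_B$ has no atoms by Lemma 3.2(b). This proves the main conclusion, Theorem 3.4 of [5].

**Theorem 3.3.** *Under Assumptions D and P, for every $\gamma\in[0,1]$,*
$$\mathrm P_0\big(f_0(x_0)\in I_{n,\gamma}\big)\to\mathrm P(\gamma/2\le Z_B\le1-\gamma/2)=1-2A(\gamma/2).$$

The same reasoning gives the one-sided limit $\mathrm P_0(f_0(x_0)\le Q_{n,\gamma})\to A(1-\gamma)$. Since $A$ is invertible, the recalibration of [5] follows.

**Corollary 3.4.** *Under Assumptions D and P, $\mathrm P_0(f_0(x_0)\in I_{n,2A^{-1}(\alpha/2)})\to1-\alpha$ for every $0<\alpha<1$.*

The last result shows that the uncorrected interval does not undercover in the limit. We do not prove the strict inequality that the tables in [5] suggest.

**Proposition 3.5.** *For $1/2\le u\le1$, $A(u)\ge u$. Hence the limit in Theorem 3.3 is at least $1-\gamma$.*

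## 4. Proofs.

Besides the strong Markov property, we use three textbook facts about a Brownian motion $W$ (Mörters and Peres [12], Chapters 1 and 5).

- Almost surely, $W(t)/t\to0$ as $t\to\infty$.
- Almost surely, $\liminf_{t\downarrow0}W(t)/t=-\infty$.
- (Skorokhod's embedding.) For every law with mean zero and variance one, there is a stopping time $\tau$ of the natural filtration of $W$ such that $W(\tau)$ has that law and $\mathrm E\tau=1$.

By the *running sum* of $y_1,\dots,y_J$ we mean the sequence $R_0,\dots,R_J$ determined by $R_{j_0-1}=0$ and $R_j-R_{j-1}=y_j$.

**Proof of Theorem 3.1.** By Lemma A.1, almost every sequence of predictors satisfies
$$\max_{j}\big|N_j/(nG(I_j))-1\big|\to0.\tag{4.1}$$
By bounded convergence, it suffices to prove the theorem conditionally on such a sequence, which we now treat as fixed. The $N_j$ are then uniformly of order $n/J$, and $\underline w=\min_jw_j\to1$. Set
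$$h=(a/b)^{2/3}n^{-1/3},\qquad m=ng(x_0)h,\qquad s=z/C_0,\qquad c=f_0(x_0)+2bhs.$$
Then $\sigma_0\sqrt m=bhm$, and the event in the theorem is $\{f^*(x_0)\le c\}$.

Let $S_k$ be the running sum of $N_j(\theta_j-c)/(\sigma_0\sqrt m)$. By (2.3),
$$f^*(x_0)\le c\quad\Longleftrightarrow\quad\min_{k\ge j_0}S_k\le\min_{k<j_0}S_k.\tag{4.2}$$
Let $\bar f_j$ be the mean of the $f_0(X_i)$ with $X_i\in I_j$. From (2.1) and the identity $N_j(1-w_j)=w_j\lambda_j^{-2}$,
$$S_j-S_{j-1}=\frac{w_j}{\sigma_0\sqrt m}\sum_{i:X_i\in I_j}\varepsilon_i+\frac{\sigma}{\sigma_0}\sqrt{p_j}\,\eta_j+p_j\mu_j,\tag{4.3}$$
where
$$p_j=\frac{w_jN_j}{m},\qquad\mu_j=\frac{\bar f_j-c}{bh}+\frac{\zeta_j-c}{bh\lambda_j^2N_j}.$$
Let $t_k$ and $d_k$ be the running sums of $p_j$ and $p_j\mu_j$. Both are deterministic.

The processes $V_i(t)=W_i(s-t)-W_i(s)$, $i=1,2$, are independent two-sided Brownian motions. Take $\chi^2$ independent of them. By Lemma 4.1 below, for each $n$ we may construct the errors from $V_1$ and the $\eta_j$ from $V_2$ in such a way that
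$$S_k=V_1(T_k)+\frac{\sigma}{\sigma_0}V_2(t_k)+d_k,\qquad\Delta_n:=\max_k\frac{|T_k-t_k|}{1+|t_k|}\to_P0,\tag{4.4}$$
for some random times $T_k$. Also, $\sigma\to_P\sigma_0$ by Lemma A.2. Every subsequence thus has a further subsequence along which $\Delta_n\to0$ and $\sigma\to\sigma_0$ almost surely. Work along the latter, and fix an outcome at which these limits hold and $V_i(t)=o(|t|)$ as $|t|\to\infty$.

By Lemma 4.2 below and the continuity of $V_1$ and $V_2$, uniformly over $|t_k|\le K$ for each fixed $K$,
$$S_k=V_1(t_k)+V_2(t_k)+t_k^2-2st_k+o(1)=\Gamma(s-t_k)-\Gamma(s)+o(1).$$
Moreover, for large $n$ and all $k$, we have $|T_k|\le1+2|t_k|$, $\sigma\le2\sigma_0$ and $d_k\ge|t_k|-C$. Since $|V_i(t)|\le|t|/8+C'$ for a finite $C'$, (4.4) gives
$$S_k\ge|t_k|/2-C'',$$
with $C''$ free of $k$ and $n$. As $S_{j_0-1}=0$ and $S_{j_0}\to0$, both minima in (4.2) are attained at points $t_k$ in a fixed bounded interval. The grid $\{t_k\}$ becomes dense in $\mathbb R$ by Lemma 4.2, so
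$$\min_{k\ge j_0}S_k\to\inf_{t\le s}\Gamma(t)-\Gamma(s),\qquad\min_{k<j_0}S_k\to\inf_{t\ge s}\Gamma(t)-\Gamma(s).$$

By Lemma 3.2(a), the two limits are almost surely different, and the first is the smaller exactly when $U\le s$. In view of (4.2), $\mathbb 1\{f^*(x_0)\le c\}\to\mathbb 1\{U\le s\}$ almost surely along the chosen subsequence. The convergence therefore holds in $\mathbb L_1$ along the whole sequence.

The data are a function of $W_1$, while $(\eta_1,\dots,\eta_J,\chi^2)$ is independent of $W_1$. Hence $\Pi(f^*(x_0)\le c|D_n)=\mathrm P(f^*(x_0)\le c|W_1)$, and
$$\mathrm E\big|\Pi(f^*(x_0)\le c|D_n)-\mathrm P(U\le s|W_1)\big|\le\mathrm E\big|\mathbb 1\{f^*(x_0)\le c\}-\mathbb 1\{U\le s\}\big|\to0.\qquad\square$$

The next two lemmas use the fixed design and the notation of this proof.

**Lemma 4.1.** *For each $n$, errors with the prescribed joint law can be defined as functions of $V_1$, and i.i.d. standard normal $\eta_j$ as functions of $V_2$, so that (4.4) holds.*

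**Proof.** Put $\eta_j=\{V_2(t_j)-V_2(t_{j-1})\}/\sqrt{p_j}$.

To define the errors, go through the observations in the cells $I_{j_0},\dots,I_J$, cell by cell, starting at time $T=0$. For an observation $i$ in $I_j$, put $\rho=w_j/\sqrt m$ and apply Skorokhod's embedding, for the law of $\varepsilon_1/\sigma_0$, to the Brownian motion
$$u\mapsto\{V_1(T+\rho^2u)-V_1(T)\}/\rho.$$
Call the stopping time $\tau_i$ and the stopped value $\varepsilon_i/\sigma_0$, and advance $T$ by $\rho^2\tau_i$. Treat the cells $I_{j_0-1},\dots,I_1$ in the same way, using the independent Brownian motion $u\mapsto-V_1(-u)$, $u\ge0$.

By the strong Markov property, the pairs $(\varepsilon_i,\tau_i)$ are i.i.d., with a law free of $n$ and with $\mathrm E\tau_i=1$. Let $T_k$ be the running sum of $m^{-1}w_j^2\sum_{i:X_i\in I_j}\tau_i$. Then $V_1(T_j)-V_1(T_{j-1})$ is the first term on the right of (4.3), which gives the identity in (4.4).

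For $k\ge j_0$, let $r=N_{j_0}+\dots+N_k$, and let $\Sigma_r$ be the sum of the first $r$ stopping times used. Then $\underline wr\le mt_k\le r$ and $\underline w^2\Sigma_r\le mT_k\le\Sigma_r$, so
$$\frac{|T_k-t_k|}{1+t_k}\le\frac1{\underline w}\Big(\frac{|\Sigma_r-r|}{m+r}+1-\underline w^2\Big).$$
For an infinite i.i.d. sequence with mean one, the strong law gives $\sup_r|\Sigma_r-r|/(m+r)\to0$ almost surely as $m\to\infty$. The bound thus tends to zero in probability, uniformly in $k$. The case $k<j_0$ is the same. $\square$

**Lemma 4.2.** *We have $\max_jp_j\to0$, $t_0\to-\infty$ and $t_J\to\infty$. For each $K$, $d_k=t_k^2-2st_k+o(1)$ uniformly over $|t_k|\le K$. There is a constant $C$ such that $d_k\ge|t_k|-C$ for all $k$ and all large $n$.*

**Proof.** By (4.1), uniformly in $j$ and $k$,
$$p_j=(1+o(1))\frac{G(I_j)}{g(x_0)h},\qquad t_k=\frac{1+o(1)}{g(x_0)h}\int_{(j_0-1)/J}^{k/J}g(x)\,dx.$$
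The first three claims follow because $Jh\to\infty$, $h\to0$ and $0<x_0<1$.

The second term of $\mu_j$ is $O(Jn^{-2/3})=o(1)$ uniformly in $j$. Suppose that $|t_j|\le K$. As $g$ is bounded away from zero, $j/J-x_0=O(h)$. Continuity of $g$ then gives $(x-x_0)/h=t_j+o(1)$ for $x\in I_j$. By differentiability of $f_0$ at $x_0$,
$$\mu_j=2t_j-2s+o(1)\quad\text{uniformly over }|t_j|\le K.$$
Up to $o(1)$, $d_k$ is therefore a Riemann sum for $\int_0^{t_k}(2t-2s)\,dt=t_k^2-2st_k$.

Finally, $\bar f_j$ is nondecreasing in $j$. So for large $n$, the last display implies that $\mu_j\ge1$ whenever $t_j\ge|s|+1$, and that $\mu_j\le-1$ whenever $t_j\le-|s|-1$. Thus $d_k$ is bounded for $|t_k|\le|s|+2$, and beyond this range it grows at least as fast as $|t_k|$. $\square$

**Proof of Lemma 3.2.** (a) The infima are attained, since $\Gamma(t)\to\infty$ as $|t|\to\infty$. For $r>s$, the difference $\inf_{t\ge r}\Gamma(t)-\inf_{t\le s}\Gamma(t)$ is the sum of the nondegenerate normal variable $\Gamma(r)-\Gamma(s)$ and a variable independent of it. Almost surely, it is therefore nonzero for all rational $r>s$.

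Almost surely, $\Gamma$ also takes values below $\Gamma(s)$ immediately to the right of $s$. Hence $\inf_{t\ge s}\Gamma(t)=\inf_{t\ge r}\Gamma(t)$ for some rational $r>s$, which proves the first claim. The event $U=s$ would make the two infima at $s$ equal. Two distinct minimizers would do so at a rational point between them.

(b) Put
$$\ell(t)=\max(-1,\min(t,1))/\sqrt2,\qquad\xi_i=\{W_i(1)-W_i(-1)\}/\sqrt2,\qquad\tilde W_i=W_i-\xi_i\ell.$$
The $\xi_i$ are standard normal and $\operatorname{Cov}(W_i(t),\xi_i)=\ell(t)$, so $\xi_1,\xi_2,\tilde W_1,\tilde W_2$ are independent.

For a continuous $v$ with $v(t)=o(|t|)$, consider the function
$$y\mapsto\inf_{t\ge0}\{v(t)+y\ell(t)+t^2\}-\inf_{t\le0}\{v(t)+y\ell(t)+t^2\}.$$
It is continuous. The first infimum is nondecreasing in $y$ and tends to $-\infty$ as $y\to-\infty$. The second is nonincreasing and tends to $-\infty$ as $y\to\infty$. So the function is nonnegative exactly on a half-line $[y^*(v),\infty)$, with $y^*(v)$ finite. By (a), almost surely $U\le0$ if and only if $\xi_1+\xi_2\ge y^*(\tilde W_1+\tilde W_2)$. Integrating out $\xi_2$ and $\tilde W_2$ gives
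$$Z_B=\psi(\tilde W_1,\xi_1),\qquad\psi(v,y)=\mathrm E\,\Phi\big(y-y^*(v+\tilde W_2)\big).$$

For each $v$, $\psi(v,\cdot)$ is continuous and strictly increasing from $\mathbb R$ onto $(0,1)$. Given $\tilde W_1$, the law of $Z_B$ thus has no atoms and charges every open subinterval of $(0,1)$. The same is then true unconditionally.

Reversing time in both Brownian motions replaces $U$ by $-U$. As $\mathrm P(U=0)=0$, it follows that $Z_B$ and $1-Z_B$ have the same law. $\square$

Together with the Appendix, this completes the proofs of Theorems 3.1 and 3.3 and Corollary 3.4.

**Proof of Proposition 3.5.** Let $\nu$ be the law of $W_1$ on the separable Banach space of continuous functions $v$ with $v(0)=0$ and $v(t)=o(|t|)$, normed by $\sup_t|v(t)|/(1+|t|)$. Let $\mathbb K$ be the unit ball of its Cameron–Martin space. For a Borel set $M$, $r\ge0$ and $\kappa\in\mathbb K$,
$$\nu(M+r\kappa)\le\Phi\big(\Phi^{-1}(\nu(M))+r\big)\le\nu_*(M+r\mathbb K),\tag{4.5}$$
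where $\nu_*$ is inner measure. The first inequality is the Gaussian shift inequality (Kuelbs and Li [10]). The second is the Gaussian isoperimetric inequality of Sudakov, Tsirelson and Borell (see [2]). The first says that $\Phi^{-1}$ of a Gaussian-smoothed indicator is Lipschitz, a property also familiar from Bakry and Ledoux [1].

Let $\mathcal C$ be the set of $v$ for which $\inf_{t\le0}\{v(t)+t^2\}\le\inf_{t\ge0}\{v(t)+t^2\}$, and put $\phi(v)=\nu(\mathcal C-v)$. Then $Z_B=\phi(W_1)$. The set $M=\{\phi\le1/2\}$ has $\nu(M)=A(1/2)=1/2$ by Lemma 3.2(b).

For $v\in M$, the first inequality in (4.5), applied to $\mathcal C-v$ and $-\kappa$, gives $\phi(v+r\kappa)\le\Phi(r)$. Thus $M+r\mathbb K\subset\{\phi\le\Phi(r)\}$, and the second inequality gives $A(\Phi(r))\ge\Phi(r)$ for every $r\ge0$. The case $u=1$ is trivial. By symmetry, $1-2A(\gamma/2)=2A(1-\gamma/2)-1\ge1-\gamma$. $\square$

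## APPENDIX

Both lemmas are stated under Assumptions D and P.

**Lemma A.1.** *Relation (4.1) holds almost surely.*

**Proof.** For $0<\delta<1$, Chernoff's bound for the binomial distribution gives
$$\mathrm P_0\big(|N_j/(nG(I_j))-1|>\delta\big)\le2\exp\{-\delta^2nG(I_j)/3\}.$$
Since $\min_jnG(I_j)\gg n^{1/3}$ and $J\ll n$, these bounds are summable over $j$ and $n$. Apply the Borel–Cantelli lemma. $\square$

**Lemma A.2.** *Given a sequence of predictors satisfying (4.1), $\hat\sigma_n\to_P\sigma_0$, and the variable $\sigma$ in (2.1) satisfies $\sigma\to_P\sigma_0$.*

**Proof.** Put $\vartheta_j^0=f_0(j/J)$ and write $\boldsymbol Y=\boldsymbol{B\vartheta}^0+\boldsymbol e+\boldsymbol\varepsilon$. By monotonicity,
$$\|\boldsymbol e\|^2\le\sum_jN_j\{f_0(j/J)-f_0((j-1)/J)\}^2\le\{f_0(1)-f_0(0)\}^2\max_jN_j=o(n).$$
Let $\boldsymbol H$ be the orthogonal projection on the column space of $\boldsymbol B$, so that $\mathrm E\|\boldsymbol{H\varepsilon}\|^2\le J\sigma_0^2=o(n)$. In (2.2), dropping the penalty gives a lower bound, and choosing $\boldsymbol\vartheta=\boldsymbol\vartheta^0$ gives an upper bound:
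$$\|\boldsymbol\varepsilon\|-\|\boldsymbol{H\varepsilon}\|-\|\boldsymbol e\|\le\sqrt n\,\hat\sigma_n\le\|\boldsymbol\varepsilon\|+\|\boldsymbol e\|+O(\sqrt J).$$
Both claims follow, since $\|\boldsymbol\varepsilon\|^2/n\to_P\sigma_0^2$ and $\chi^2/n\to_P1$. $\square$
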